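# Online Tracking of Unknown Targets with Regret Quadratic in the Drift of Any Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear quadratic tracking of an unknown target whose dynamics matrices $S_t$ change over time. Tsiamis et al. (2024) proved that their algorithm PLOT has dynamic regret $\mathcal O(\max\{\sqrt{TV_T},\log T\})$, where $V_T$ is the total variation of $S_t$. We show that, for every order $k\ge1$, regret $\mathcal O(1+\sum_t\|\Delta^kS_t\|^2)$ is attainable, where $\Delta^k$ is the $k$-th finite difference. We also prove a matching lower bound. The controller solves one least-squares problem of fixed size per step. It needs no excitation and knows neither the horizon nor the drift. The guarantee extends to targets with hidden states, disturbances and unstable dynamics. Under the assumptions of Tsiamis et al., its constant is polynomial in the dimension. Finally, we show that PLOT itself attains the case $k=1$ with a constant forgetting factor, and that no forgetting factor gives it the case $k=2$.

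## 1. Introduction

An agent that pursues a moving object must anticipate a path that it has not yet seen. In Linear Quadratic Tracking (LQT), the agent has known dynamics $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^n$, and pays

$$J_T=\sum_{t=0}^{T-1}\big(\|x_t-r_t\|_Q^2+\|u_t\|_R^2\big)+\|x_T-r_T\|_X^2 .$$

The target $r_t$ is revealed one step at a time. Tsiamis et al. (2024) model it by an autoregression (AR) with unknown, time-varying coefficients:

$$r_{t+1}=S_{t+1}z_t,\qquad z_t=\begin{bmatrix}r_t^\top&\cdots&r_{t-p+1}^\top\end{bmatrix}^\top. \tag{1}$$

Their algorithm, PLOT, combines recursive least squares with receding horizon control. When its forgetting factor is tuned to $V_T=\sum_t\|S_t-S_{t-1}\|_F$, its regret against the clairvoyant controller is $\mathcal O(\max\{\sqrt{TV_T},\log T\})$.

Two improvements follow from known methods. The authors point out that the approach of Baby and Wang (2022) leads to the rate $T^{1/3}V_T^{2/3}$. Moreover, the true coefficients in (1) have zero loss, so small-loss bounds for gradient methods (Herbster and Warmuth, 2001; Zhao et al., 2020) lead to $\mathcal O(1+V_T)$. We take this last rate as the one to beat.

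No method can beat it while treating $z_t$ as an arbitrary regressor. Let a scalar coefficient consist of smooth bumps of width $1/\epsilon$ with independent random signs, and let the regressor vanish except at their peaks. Every learner then loses $\Omega(T\epsilon)=\Omega(V_T)$. In (1), however, the regressors are generated by the dynamics being learned. We show that this permits much faster rates.

### 1.1 Contribution

Write $\mathcal E_k=\sum_t\|\Delta^kS_t\|^2$. The table compares the rates. Its last two columns concern $S_t=S(\epsilon t)$, where $S(\cdot)$ has bounded derivatives. Logarithmic factors are omitted from the first two rows.

| Method | Regret | $S_t=S(\epsilon t)$ | $\epsilon=T^{-1/4}$ |
|---|---|---|---|
| Tsiamis et al. (2024) | $1+\sqrt{TV_T}$ | $1+T\epsilon^{1/2}$ | $T^{7/8}$ |
| Via Baby and Wang (2022) | $1+T^{1/3}V_T^{2/3}$ | $1+T\epsilon^{2/3}$ | $T^{5/6}$ |
| Via small-loss bounds | $1+V_T$ | $1+T\epsilon$ | $T^{3/4}$ |
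| PLOT, Theorem 4.6 | $1+\mathcal E_1$ | $1+T\epsilon^2$ | $T^{1/2}$ |
| **Theorem 4.1** | $1+\mathcal E_k$ | $1+T\epsilon^{2k}$ | $1$ for $k\ge2$ |

**Optimal regret for every order.** We propose Sliding-Window Annihilator Tracking (SWAT) and prove that its regret is $\mathcal O(1+\mathcal E_k)$. The dependence on $\mathcal E_k$ is optimal for every plant with $B\neq0$.

**Non-realizable targets.** Tsiamis et al. ask whether control guarantees survive when (1) does not hold exactly with stable matrices. Our bound allows disturbances, at a cost proportional to their energy, and it needs no stability of the target dynamics. Stability affects only the constant. With it, the constant is polynomial in the dimension. Without it, exponential dependence is unavoidable.

**A sharper analysis of PLOT.** We remove the term $T\log(1/\gamma)$ from the main theorem of Tsiamis et al., where $\gamma$ is the forgetting factor. We also replace $V_T$ by $\mathcal E_1$.

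### 1.2 Organization and Notation

Section 2 states the problem, Section 3 gives the algorithm, and Sections 4 and 5 give the upper and lower bounds. The appendices contain further related work and all proofs.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_P^2=x^\top Px$, and $\Delta S_t=S_t-S_{t-1}$. Signals on $\{0,\dots,T\}$ are extended by zero to $\mathbb Z$. The lag operator is $(Ly)_s=y_{s-1}$, and a series $g(\zeta)=\sum_ig_i\zeta^i$ defines the filter $g(L)=\sum_ig_iL^i$. The size of a signal near time $t$ is measured by

$$|y|_{t,j}=\sup_{s\in\mathbb Z}\frac{\|y_s\|}{(1+|s-t|)^j}.$$

## 2. Problem Statement

At time $t$, the controller observes $x_t$ and $r_t$ and then chooses $u_t$. We allow a target model more general than (1), with an unobserved state $\xi_t\in\mathbb R^d$:

$$\xi_t=\mathcal A_t\xi_{t-1}+w_t\quad(1\le t\le T),\qquad r_t=H\xi_t+v_t\quad(0\le t\le T). \tag{2}$$

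The matrices and disturbances are unknown, and no statistical assumption is made. Set $w_0=0$ and $\Phi_{t|s}=\mathcal A_t\cdots\mathcal A_{s+1}$, with $\Phi_{s|s}=I$. Define

$$\mathcal E_k=\sum_{t=k+1}^T\|\Delta^k\mathcal A_t\|^2,\qquad \mathcal N=\sum_{t=0}^T\big(\|w_t\|^2+\|v_t\|^2\big).$$

**Assumption 2.1 (Bounded Target).** For some $D>0$ and $M\ge1$, we have $\|H\|\le1$, $\|\mathcal A_t\|\le M$, $\|\xi_t\|\le D$ and $\|r_t\|\le D$ for all $t$.

The next assumption is used only where stated.

**Assumption 2.2 (Stability).** $\|\Phi_{t|s}\|\le M$ for $0\le s\le t\le T$.

Model (1) is the case $\xi_t=z_t$, $d=np$, $H=[I\ 0\ \cdots\ 0]$ and $\mathcal N=0$, where $\mathcal A_t$ is the block companion matrix with first block row $S_t$. Then $\|\Delta^k\mathcal A_t\|=\|\Delta^kS_t\|$.

Tsiamis et al. assume that the target states are bounded by $D_r$, which we take to include the initial values. They also assume $\|H\Phi_{t|s}\|\le M_0$ for $s<t$. We call this the *AR setting*. Each block row of $\Phi_{t|s}$ is then either some $H\Phi_{t'|s}$ or a coordinate projection. Hence both of our assumptions hold, with $D=\sqrt pD_r$ and $M=\sqrt p\max\{1,M_0\}$.

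### 2.1 Control Objective

The dynamic regret $\mathcal R$ is the incurred cost $J_T$ minus the least cost that any input sequence attains from the same $x_0$ on the same target path. Our goal is to find the best possible bound on $\mathcal R$ in terms of $\mathcal E_k$ and $\mathcal N$. We keep the conditions of Tsiamis et al. on the plant throughout.

**Assumption 2.3 (Plant).** The pair $(A,B)$ is stabilizable and $Q,R\succ0$. The terminal weight $X$ is the positive definite solution of $X=Q+A^\top XA-A^\top XB\Sigma^{-1}B^\top XA$, where $\Sigma=R+B^\top XB$.

### 2.2 The Clairvoyant Controller

Let $K=\Sigma^{-1}B^\top XA$ and $F=(A-BK)^\top$. The spectral radius of $F$ is below one, so we can fix an integer $\tau\ge1$ such that

$$\|F^j\|\le\tau e^{-j/\tau}\qquad\text{for all }j\ge0.$$

The following identity is standard; see Foster and Simchowitz (2020).

**Lemma 2.4 (Performance Difference).** *Let $g_T=Xr_T$ and $g_t=Qr_t+Fg_{t+1}$. Every input sequence satisfies*

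$$\mathcal R=\sum_{t=0}^{T-1}\|u_t+Kx_t-\Sigma^{-1}B^\top g_{t+1}\|_\Sigma^2 .$$

Unrolling the recursion gives

$$g_{t+1}=q_t+F^{T-1-t}(X-Q)r_T,\qquad q_t=\sum_{h\ge1}F^{h-1}Qr_{t+h}. \tag{3}$$

It therefore suffices to predict $q_t$.

## 3. Sliding-Window Annihilator Tracking

The algorithm never estimates the target matrices. It fits a scalar recurrence to the recent target states and computes the feedforward term from that recurrence.

**Target Prediction.** Fix a window length $N$, and let

$$\eta=\frac1{2\tau^2},\qquad \mathcal C=\Big\{c(\zeta)=1+\sum_{j=1}^Nc_j\zeta^j:\ c_j\in\mathbb R,\ \sum_{j=1}^Nc_j^2\le\eta^2\Big\}.$$

At time $t$, choose any

$$c\in\arg\min_{c'\in\mathcal C}\ \sum_{s=t-N+1}^t\|(c'(L)r)_s\|^2. \tag{4}$$

This is least squares over a Euclidean ball, and it uses the last $2N$ observations.

**Feedforward Control.** Every $c\in\mathcal C$ satisfies $\|c(F)-I\|\le\eta\tau\sum_{j\ge1}e^{-j/\tau}\le\frac12$. Thus $\|c(F)^{-1}\|\le2$. Shifting the summation index shows that

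$$\sum_{h\ge1}F^{h-1}Q\,(c(L)r)_{t+h}=c(F)q_t+\sum_{j=1}^Nc_j\sum_{h=1}^jF^{h-1}Qr_{t+h-j}. \tag{5}$$

The double sum involves only observed states. The left side would vanish if the fitted recurrence held exactly in the future. We therefore set

$$\hat q_t=-c(F)^{-1}\sum_{j=1}^Nc_j\sum_{h=1}^jF^{h-1}Qr_{t+h-j}. \tag{6}$$

This formula accounts for the whole future, so no lookahead horizon has to be chosen.

> **Algorithm 1 (SWAT).** Input: window length $N$. For $t=0,1,\dots$:
> 1. Observe $x_t$ and $r_t$.
> 2. Solve (4) and compute $\hat q_t$ by (6).
> 3. Apply $u_t=-Kx_t+\Sigma^{-1}B^\top\hat q_t$.

## 4. Dynamic Regret and Tuning

**Theorem 4.1 (Dynamic Regret).** *For every integer $k\ge1$ there is a number $\kappa_k$, depending only on $k$, with the following property. Let Assumptions 2.1 and 2.3 hold, and let*

$$N\ge(16\tau^2kd)^2. \tag{7}$$

*Then, for every $T\ge1$, the regret of SWAT satisfies*

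$$\mathcal R\le\alpha\,\|B\Sigma^{-1}B^\top\|\,\|X\|^2\,\big[D^2(1+\mathcal E_k)+\mathcal N\big]$$

*with $\alpha=(MN)^{\kappa_kd}$. If Assumption 2.2 also holds, one can take $\alpha=(MN)^{\kappa_k}$.*

The algorithm uses none of $T$, $D$, $M$, $\mathcal E_k$ or $\mathcal N$. The bound holds simultaneously for all orders $k$ and all representations (2) of the observed path that satisfy (7).

**Corollary 4.2 (Tuning).** *In the AR setting, SWAT with $N=(16\tau^2knp)^2$ has regret*

$$\mathcal R=\mathcal O\Big(1+\sum_{t=k+1}^T\|\Delta^kS_t\|^2\Big).$$

*For fixed $k$, the constant is polynomial in $n,p,M_0,D_r,\tau$ and the plant norms in Theorem 4.1.*

In this setting $\mathcal E_{k+1}\le4\mathcal E_k$, $\mathcal E_1\le2M_0V_T$ and $V_T=\mathcal O(T)$. The corollary therefore implies every earlier rate in the table. If $S_t=S(\epsilon t)$ and $\|S^{(k)}\|\le1$, then $\mathcal E_k\le T\epsilon^{2k}$. For example, let $S_t$ be the planar rotation by the angle $\sin(\epsilon t)$, with $\epsilon=T^{-1/(2k)}$. Then $V_T=\Theta(T^{1-1/(2k)})$, yet the regret is bounded.

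**Remark 4.3 (Unknown Order).** If $d$ is unknown, or all orders are wanted at once, use any nondecreasing windows $N_t\to\infty$. The proof bounds each time step separately, through Lemma 4.4 and (14). The finitely many steps that violate (7) add a constant independent of $T$. The remaining steps obey Theorem 4.1 with $N=N_T$, which may grow arbitrarily slowly.

The proof rests on two results. From now on, (7) is in force and $\nu=2k(k+1)$. We write $f\lesssim g$ if $f\le(MN)^\kappa g$ for some $\kappa$ depending only on $k$. Since $N\ge\max\{256,\tau,d\}$, this notation absorbs constants depending on $k$ and fixed powers of $\tau$ and $d$.

The first result holds for every target path. It says that the fitted filter competes with any filter that nearly annihilates the path around time $t$.

**Lemma 4.4 (Oracle Inequality).** *For every $t$ and every $a\in\mathcal C$,*

$$\|\hat q_t-q_t\|\lesssim\|Q\|\,|a(L)r|_{t,\nu}.$$

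The second result is the main step. It shows that such filters exist.

**Proposition 4.5 (Local Annihilators).** *Under Assumption 2.1, there are $a^{(0)},\dots,a^{(T)}\in\mathcal C$ such that*

$$\sum_{t=0}^T|a^{(t)}(L)\xi|_{t,\nu}^2\le\alpha\Big[D^2(1+\mathcal E_k)+\sum_{t=1}^T\|w_t\|^2\Big],$$

*where $\alpha$ has the form given in Theorem 4.1, with or without Assumption 2.2. The statement does not involve the plant and holds for any integer $\tau\ge1$.*

To construct $a^{(t)}$, we take a polynomial $b$ that cancels the modes of the frozen matrix $\mathcal A_t$, except those that grow quickly. Boundedness of the trajectory already forces the latter to be small. If the local drift rate is $\epsilon$, every two applications of $b(L)$ gain a factor $\epsilon$. The filter $b^{2k}$ thus leaves a residual of order $\epsilon^k$.

The same proposition improves the guarantee for PLOT, whose definition is recalled in Appendix D.2.

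**Theorem 4.6 (Regret of PLOT).** *In the AR setting, let $N_0=(16np)^2$. PLOT with lookahead $W\ge1$ and forgetting factor $\gamma\in(0,1)$ satisfies*

$$\mathcal R\le\alpha_1e^{-2W/\tau}T+\frac{\alpha_2}{\gamma^{N_0}(1-\gamma)^3}\,(1+\mathcal E_1).$$

*The constants $\alpha_1,\alpha_2$ do not depend on $T$, $W$ or $\gamma$. They are polynomial in the parameters of Corollary 4.2 and in the regularizer of PLOT. In particular, $\gamma=1-1/N_0$ and $W\ge\frac\tau2\log T$ give $\mathcal R=\mathcal O(1+\mathcal E_1)$.*

## 5. Lower Bounds

**Theorem 5.1 (Optimality).** *Let $B\ne0$, $M>1$, $D>0$ and $k\ge1$. There is $c_*>0$, depending only on the plant, $M$ and $k$, such that the following holds. For every $T\ge1$, every $\delta\in(0,1]$ and every causal, possibly randomized controller, each class below contains a target that satisfies Assumptions 2.1 and 2.2 and has $\mathbb E\mathcal R\ge c_*D^2\delta^2T$:*

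1. *targets (1) with $p=1$ and $\|\Delta^kS_t\|\le\delta$ for all $t$;*
2. *targets (2) with $\mathcal A_t=0$ and $\mathcal N\le D^2\delta^2T$.*

These targets move on a line, so they have representations in every dimension $d\ge1$. Fix the plant, $k$, $d$ and $M>1$. By Theorems 4.1 and 5.1, the minimax regret subject to $\mathcal E_k\le E$ and $\mathcal N\le D^2E'$ is

$$\Theta\big(D^2(E+E')\big)\qquad\text{whenever }1\le E+E'\le T.$$

The next result explains the two values of $\alpha$, and why a new algorithm is needed.

**Proposition 5.2 (Two Separations).** *Let $A=0$ and $B=Q=R=I_n$, so that we may take $\tau=1$.*

1. *Let $n\ge4$ and $T=16^n$. Every causal controller has $\mathbb E\mathcal R\ge4^n/2$ on some target (1) with $p=1$, $\|S_t\|\le2$, $\|r_t\|\le\sqrt2$, and $\mathcal E_k$ bounded by a constant depending only on $k$.*
2. *Let $n=p=1$. There are targets in the AR setting, with $D_r=M_0=e^2$ and $\mathcal E_2=\mathcal O(1)$, on which PLOT with memory $p=1$ has regret $\Omega(T^{1/3})$. This holds for every lookahead, forgetting factor and regularizer.*

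## 6. Conclusion

The worst-case cost of tracking an unknown linear target is determined, up to constants, by the squared differences of its dynamics and the energy of its disturbances. This holds for differences of any order.

Two limitations remain. First, we have not optimized the constants. Their degree in the dimension is higher than in Tsiamis et al. (2024), and the window (7) is likely conservative. Second, the disturbance energy enters with a large constant factor. Under persistent noise, our bound therefore does not replace guarantees of sublinear regret against the best causal policy in a class.

## Appendix A. Additional Related Work

**Online control.** The reduction from control to prediction comes from Foster and Simchowitz (2020). The tracking problem and PLOT come from Tsiamis et al. (2024). Navsalkar et al. (2026) treat nonlinear and switching targets with a mixture of predictors. Their bounds depend on the learning error and the number of switches.

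**Prediction and online least squares.** For exp-concave losses, the optimal rate in terms of path length is $T^{1/3}V_T^{2/3}$; Li et al. (2026) study its dependence on the dimension. Baby and Wang (2023) use second differences of the comparator. Such results allow arbitrary regressors, so the example of Section 1 applies to them. Bounds in terms of squared drift are known under strong convexity (Zhang et al., 2017) or excitation (Guo and Ljung, 1995). We assume neither.

**Time-invariant systems.** Characteristic polynomials are a standard tool for predicting time-invariant systems, and Hazan et al. (2018) obtain bounds proportional to the disturbance energy. Ghai et al. (2020) analyze least squares by writing the current state as a small combination of past states. Our proof of Theorem 4.6 uses that idea. For recent results, see Pai and Zheng (2026) and Ran-Milo et al. (2026).

**Adaptive filtering.** Fitting a norm-constrained filter and commuting it with an oracle filter is the method of Juditsky and Nemirovski (2009) and Harchaoui et al. (2015). Ostrovskii (2024) gives sharp bounds on causal filters for fixed recurrences. Lemma 4.4 adapts this method to the LQT feedforward term. Lemma B.1 is a discrete form of a pointwise interpolation inequality (Maz'ya and Shaposhnikova, 1999). To our knowledge, Proposition 4.5 and the resulting regret bounds are new.

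## Appendix B. Slowly Varying Systems

Put $\mu=\eta^2/(16N)$. By (7), $\mu\ge N^{-2}$. Let $\delta_s=\|\Delta^k\mathcal A_s\|$ for $k<s\le T$, and $\delta_s=0$ otherwise. Define the local drift rate $\epsilon_t$ by

$$\delta_t^*=\sup_{\mathcal I\ni t}\frac1{|\mathcal I|}\sum_{s\in\mathcal I}\delta_s,\qquad \epsilon_t=\max\{1/T,\ (\delta_t^*)^{1/k}\},$$

where $\mathcal I$ ranges over finite intervals of integers. The Hardy–Littlewood maximal inequality on $\mathbb Z$ states that $\sum_t(\delta_t^*)^2\le C\sum_s\delta_s^2$ for an absolute constant $C$. Hence

$$\sum_{t=0}^T\epsilon_t^{2k}\le2+C\mathcal E_k. \tag{8}$$

**Lemma B.1 (Local Expansion).** *Let $1\le t\le T$ and $\epsilon_t\le1/k$. There is a matrix polynomial $\Pi(s)=\mathcal A_t+\sum_{i=1}^{k-1}C_i(s-t)^i$ such that*

$$\|C_i\|\lesssim\epsilon_t^i,\qquad\|\mathcal A_s-\Pi(s)\|\le\epsilon_t^k(k+|s-t|)^k\quad(1\le s\le T).$$

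*Proof.* We have $T\ge1/\epsilon_t\ge k$. Choose a block $\mathcal J\subset[1,T]$ of $k$ consecutive integers containing $t$. Let $\Pi$ be the polynomial of degree less than $k$ that agrees with $\mathcal A_s$ on $\mathcal J$, and put $Y_s=\mathcal A_s-\Pi(s)$. Then $\Delta^kY=\Delta^k\mathcal A$, and $\Delta^iY$ vanishes at $\max\mathcal J$ for every $i<k$.

Let $\mathcal I$ be the smallest interval containing $\mathcal J$ and $s$, so that $|\mathcal I|\le k+|s-t|$. Consider differences formed within $\mathcal I$. Summing from $\max\mathcal J$ gives

$$\max\|\Delta^{k-1}Y\|\le\sum_{s'\in\mathcal I}\delta_{s'}\le|\mathcal I|\epsilon_t^k,\qquad \max\|\Delta^{i-1}Y\|\le|\mathcal I|\max\|\Delta^iY\|\quad(1\le i<k).$$

This proves the remainder bound.

For the coefficients, let $m=\lfloor1/(k\epsilon_t)\rfloor\ge1/(2k\epsilon_t)$. Since $km\le T$, there are $k$ consecutive integers $j$, including $0$, with $t+jm\in[1,T]$. At these points $|jm|\le1/\epsilon_t$, so $\|\Pi(t+jm)\|\le M+2^k$. Lagrange interpolation in the variable $j$ gives $\|C_i\|m^i\lesssim1$. ∎

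**Lemma B.2 (Frozen Dynamics).** *There is $\bar\epsilon\le1/k$, with $1/\bar\epsilon\lesssim1$, such that the following holds under Assumption 2.2. If $1\le t\le T$ and $\epsilon_t\le\bar\epsilon$, then $\mathcal A=\mathcal A_t$ satisfies*

$$\|\mathcal A^j\|\le eM\,e^{\mu j/2}\qquad\text{for all }j\ge0. \tag{9}$$

*Proof.* Let $m=\lceil2\mu^{-1}\log(eM)\rceil\lesssim1$, and suppose that $\epsilon_t\le\min\{1/k,1/m\}$. Then $T\ge m$, so some interval $\{s_0+1,\dots,s_0+m\}\subset[1,T]$ contains $t$. On this interval, Lemma B.1 gives $\|\mathcal A_s-\mathcal A\|\lesssim\epsilon_t$. Choose $\bar\epsilon$ so that this bound is at most $1/(Mm)$.

For $j\le m$, telescoping gives

$$\mathcal A^j=\Phi_{s_0+j|s_0}+\sum_{i=1}^j\Phi_{s_0+j|s_0+i}(\mathcal A-\mathcal A_{s_0+i})\mathcal A^{i-1}.$$

Thus $\|\mathcal A^j\|\le M+\frac1m\sum_{i<j}\|\mathcal A^i\|$. By induction, $\|\mathcal A^j\|\le M(1+1/m)^j\le eM$ for $j\le m$. For general $j$, it follows that $\|\mathcal A^j\|\le(eM)^{1+j/m}$, which implies (9). ∎

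## Appendix C. Proofs for Prediction

### C.1 An annihilator for one matrix

We use a theorem of Halász (1983), as stated in Totik (2012, Section 1). For every $\ell\ge1$, there is a monic polynomial of degree $\ell$ that vanishes at $1$ and has modulus at most $e^{2/\ell}$ on the unit circle.

Reverse its coefficients and take their real parts. By the maximum principle, this gives a real polynomial $\psi$ of degree at most $\ell$ with

$$\psi(0)=1,\qquad\psi(1)=0,\qquad|\psi(\zeta)|\le e^{2/\ell}\max\{1,|\zeta|\}^\ell\quad(\zeta\in\mathbb C). \tag{10}$$

**Lemma C.1 (Frozen Annihilator).** *Let $\mathcal A\in\mathbb R^{d\times d}$ with $\|\mathcal A\|\le M$. There is a real polynomial $b$, with $b^{2k}\in\mathcal C$ and $|b|\le2$ on the closed unit disc, such that*

$$G(\zeta)=b(\zeta)(I-\zeta\mathcal A)^{-1}$$

*extends analytically to a neighborhood of $\Omega=\{e^{-\mu}\le|\zeta|\le e^\mu\}$. On $\Omega$, we have $\|G\|\le\Gamma$ with $\Gamma=(3MN^2)^d$. If (9) holds, one can take $\Gamma=24MN^2$.*

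*Proof.* Take $\ell=128\tau^4kd=32kd/\eta^2$, so that $2kd\ell\le N$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\mathcal A$, with multiplicity, and set

$$b(\zeta)=\prod_{|\lambda_i|\le e^{2\mu}}\psi(\lambda_i\zeta).$$

The eigenvalues are closed under conjugation, so $b$ is real. Also $b(0)=1$ and $\deg b^{2k}\le N$. On the unit disc, (10) gives

$$|b^{2k}|\le\exp(4kd/\ell+4kd\ell\mu)\le e^{\eta^2/4}.$$

In particular, $|b|\le2$ there. By Parseval's identity, the squared coefficients of $b^{2k}$ sum to at most $e^{\eta^2/2}\le1+\eta^2$. The constant coefficient is $1$, so $b^{2k}\in\mathcal C$.

By Cramer's rule,

$$G(\zeta)=\operatorname{adj}(I-\zeta\mathcal A)\prod_{|\lambda_i|\le e^{2\mu}}\frac{\psi(\lambda_i\zeta)}{1-\lambda_i\zeta}\prod_{|\lambda_i|>e^{2\mu}}\frac1{1-\lambda_i\zeta}.$$

We bound the factors on $\Omega$.

- The adjugate has norm at most $\|I-\zeta\mathcal A\|^{d-1}\le(3M)^{d-1}$.
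- The polynomial $\psi(\zeta)/(1-\zeta)$ has at most $\ell$ coefficients. They are partial sums of those of $\psi$, so each has modulus at most $2\ell$. Since $e^{3\mu\ell}\le2$, each factor of the first product is at most $4\ell^2\le N^2$ in modulus.
- In the second product, $|1-\lambda_i\zeta|\ge e^\mu-1\ge N^{-2}$.

This proves analyticity and the first bound.

Under (9), the second product is empty, so $G$ is a polynomial of degree at most $N$. On $|\zeta|=e^{-\mu}$, the Neumann series gives $\|G\|\le2eM/(1-e^{-\mu/2})\le8eM/\mu$. Apply the maximum principle to $\zeta^{-N}G(\zeta)$ outside this circle. It gives $\|G\|\le8eMe^{2\mu N}/\mu\le24MN^2$ on $\Omega$. ∎

### C.2 Proof of Proposition 4.5

Since $\sum_{i\in\mathbb Z}(1+|i|)^{-2}\le3$, every signal satisfies

$$\sum_t|y|_{t,1}^2\le3\sum_s\|y_s\|^2. \tag{11}$$

Define

$$\omega_t=|w|_{t,1}+\frac D{1+t}+\frac D{2+T-t}.$$

Then $\sum_{t=0}^T\omega_t^2\lesssim D^2+\sum_s\|w_s\|^2$.

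Fix $t\in[1,T]$ with $\epsilon:=\epsilon_t\le\bar\epsilon$. Take $\Pi$ and $C_i$ from Lemma B.1. Take $b$, $G$ and $\Gamma$ from Lemma C.1 with $\mathcal A=\mathcal A_t$. Under Assumption 2.2, Lemma B.2 permits the smaller value of $\Gamma$.

**Step 1: The local equation.** Let $(Uy)_s=(s-t)y_s$, and put $f_s=\xi_s-\Pi(s)\xi_{s-1}$ for $s\in\mathbb Z$. Then

$$(I-\mathcal AL)\xi=\sum_{i=1}^{k-1}C_iU^iL\xi+f. \tag{12}$$

For $1\le s\le T$, we have $f_s=(\mathcal A_s-\Pi(s))\xi_{s-1}+w_s$. The only other terms that can be nonzero are $f_0=\xi_0$ and $f_{T+1}=-\Pi(T+1)\xi_T$. Lemma B.1 therefore gives

$$|f|_{t,k+1}\lesssim D\epsilon^k+\omega_t .$$

**Step 2: Operator bounds.** The norms $|\cdot|_{t,j}$ are nonincreasing in $j$, and

$$|Uy|_{t,j+1}\le|y|_{t,j},\qquad|L^iy|_{t,j}\le(1+|i|)^j|y|_{t,j}.$$

Let $j\le\nu$. It follows that $|g(L)y|_{t,j}\lesssim|y|_{t,j}$ for every polynomial $g$ of degree at most $N$ whose coefficients are $\lesssim1$ in modulus. By Cauchy's estimate, the Laurent coefficients of $G$ on $\Omega$ satisfy $\|G_i\|\le\Gamma e^{-\mu|i|}$ for $i\in\mathbb Z$. Hence $|G(L)y|_{t,j}\lesssim\Gamma|y|_{t,j}$. The filter $G(L)$ may be noncausal, but it appears only in the analysis.

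**Step 3: Commuting with $U$.** Let $\vartheta=\zeta\frac{\mathrm d}{\mathrm d\zeta}$. The binomial theorem gives, for any polynomial $g$,

$$g(L)U^i=\sum_{l=0}^i(-1)^l\binom il U^{i-l}(\vartheta^lg)(L).$$

Take $g=b^m$ with $m\le2k$, and let $l\le i<k$. Each term in the Leibniz expansion of $\vartheta^l(b^m)$ has at least $(m-i)_+=\max\{m-i,0\}$ undifferentiated factors. The coefficients of $b$ have modulus at most $2$. Thus $\vartheta^l(b^m)$ equals $b^{(m-i)_+}$ times a polynomial of degree at most $N$ with coefficients $\lesssim1$. By Step 2, for $j\le\nu$,

$$|b(L)^mU^iL\xi|_{t,j+i}\lesssim|b(L)^{(m-i)_+}\xi|_{t,j}. \tag{13}$$

**Step 4: Iteration.** Put $Y_m=|b(L)^m\xi|_{t,(k+1)m}$, so that $Y_0\le D$. The identity $G(\zeta)(I-\zeta\mathcal A)=b(\zeta)I$ holds between Laurent series, and $\xi$ has finite support. Hence

$$b(L)^{m+1}\xi=G(L)\,b(L)^m(I-\mathcal AL)\xi.$$

Substitute (12), and apply Steps 1 and 2 and (13). The weight exponent $(k+1)(m+1)$ is at least $k+1$ and at least $(k+1)(m-i)_++i$. For $0\le m<2k$, we obtain

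$$Y_{m+1}\lesssim\Gamma\Big(\sum_{i=1}^{k-1}\epsilon^iY_{(m-i)_+}+D\epsilon^k+\omega_t\Big).$$

We have $\epsilon\le1$ and $k\ge(m+1)/2$. Moreover, $i+(m-i)_+/2\ge(m+1)/2$ for $i\ge1$. Induction therefore gives

$$Y_m\lesssim\Gamma^m(D\epsilon^{m/2}+\omega_t)\qquad(0\le m\le2k).$$

With $a^{(t)}=b^{2k}$, this becomes

$$|a^{(t)}(L)\xi|_{t,\nu}\lesssim\Gamma^{2k}(D\epsilon_t^k+\omega_t). \tag{14}$$

**Step 5: The remaining times.** If $t=0$ or $\epsilon_t>\bar\epsilon$, take $a^{(t)}=1$. The left side of (14) is then at most $D$. Since $\omega_0\ge D$ and $1/\bar\epsilon\lesssim1$, inequality (14) holds at these times too. Square it, sum over $t$, and apply (8). The two values of $\Gamma$ give the two values of $\alpha$. ∎

### C.3 Proof of Lemma 4.4

Let $c$ solve (4) at time $t$. Put $\hat y=c(L)r$, $y=a(L)r$ and $Y=|y|_{t,\nu}$. Since $a$ is feasible in (4),

$$\Big(\sum_{s=t-N+1}^t\|\hat y_s\|^2\Big)^{1/2}\le N^{\nu+1/2}Y. \tag{15}$$

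Scalar filters commute, so $a(L)\hat y=c(L)y$. For $h\ge1$, this reads

$$\hat y_{t+h}=(c(L)y)_{t+h}-\sum_{i=1}^Na_i\hat y_{t+h-i}.$$

The first term has norm at most $2\sqrt N(N+h)^\nu Y$. The terms with $i\ge h$ lie in the window of (15), so Cauchy–Schwarz applies to them. For the other terms, use $|a_i|\le\eta$. This gives

$$\|\hat y_{t+h}\|\le3\sqrt N(N+h)^\nu Y+\eta\sum_{i=1}^{h-1}\|\hat y_{t+h-i}\|.$$

Let $Z=\sum_{h\ge1}e^{-h/\tau}\|\hat y_{t+h}\|$, which is finite. Multiplying by $e^{-h/\tau}$ and summing yields

$$Z\le3\sqrt N\,Y\sum_{h\ge1}e^{-h/\tau}(N+h)^\nu+\eta\tau Z.$$

Since $\eta\tau\le\frac12$, we get $Z\lesssim Y$. By (5) and (6),

$$q_t-\hat q_t=c(F)^{-1}\sum_{h\ge1}F^{h-1}Q\hat y_{t+h}.$$

The norm of the right side is at most $2e\tau\|Q\|Z$. ∎

## Appendix D. Regret of the Controllers

### D.1 Proofs of Lemma 2.4, Theorem 4.1 and Corollary 4.2

Suppose that the optimal cost-to-go at time $t+1$ is $x^\top Xx-2g_{t+1}^\top x$ plus a constant. This holds when $t+1=T$. Completing the square shows that the best input at time $t$ is $u_t^*(x)=-Kx+\Sigma^{-1}B^\top g_{t+1}$, and that any other input $u$ costs $\|u-u_t^*(x)\|_\Sigma^2$ more. Substituting $u_t^*(x)$ gives a cost-to-go of the same form at time $t$, with $g_t=Qr_t+Fg_{t+1}$. Summing the excess costs along the trajectory proves Lemma 2.4.

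For SWAT, Lemma 2.4, (3) and $0\preceq Q\preceq X$ give

$$\mathcal R\lesssim\|B\Sigma^{-1}B^\top\|\Big(\|X\|^2D^2+\sum_{t=0}^{T-1}\|\hat q_t-q_t\|^2\Big).$$

Apply Lemma 4.4 with $a=a^{(t)}$. Since $a(L)r=Ha(L)\xi+a(L)v$, Step 2 of Appendix C.2 gives

$$\|\hat q_t-q_t\|\lesssim\|X\|\big(|a^{(t)}(L)\xi|_{t,\nu}+|v|_{t,1}\big).$$

Proposition 4.5 and (11) now prove Theorem 4.1. Corollary 4.2 follows from the representation of (1) given in Section 2. ∎

### D.2 Proof of Theorem 4.6

We first recall PLOT. For each lookahead $h\le W$ and each residue class of time modulo $h$, it runs one learner. The learner keeps a matrix $\hat\Theta$ in $\mathcal S=\{\Theta:\|\Theta\|\le M_0\}$, and a matrix $P$ that starts at $\varepsilon_{\rm reg}I\succ0$. At each time $t\ge h-1$ in its class, it performs the updates

$$P\leftarrow\gamma P+z_{t-h}z_{t-h}^\top,\qquad\hat\Theta\leftarrow\operatorname{proj}_{\mathcal S}\big(\hat\Theta+(r_t-\hat\Theta z_{t-h})z_{t-h}^\top P^{-1}\big).$$

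The projection uses the norm $\|\Theta\|_{F,P}^2=\operatorname{tr}(\Theta P\Theta^\top)$. The learner's forecast is $r_{t+h|t}=\hat\Theta z_t$. Using $X=Q+FXA$, the input of PLOT can be written as

$$u_t=-Kx_t+\Sigma^{-1}B^\top\Big[\sum_{h=1}^{W-1}F^{h-1}Qr_{t+h|t}+F^{W-1}Xr_{t+W|t}\Big]. \tag{16}$$

Forecasts for times $T$ and later may be replaced by zero. Below, $C$ denotes constants with the dependence allowed in the theorem.

**Step 1: Error on past regressors.** Fix $h$ and $t_0\in\{0,\dots,h-1\}$ with $T'=\lfloor(T-t_0)/h\rfloor\ge1$. Put $y_i=z_{t_0+ih}$ for $0\le i\le T'$. Then $y_i=\Psi_iy_{i-1}$, where $\Psi_i=\Phi_{t_0+ih|t_0+(i-1)h}$. Let

$$\mathcal F_{t_0}=\sum_{i=2}^{T'}\|\Psi_i-\Psi_{i-1}\|^2.$$

For $0\le i<T'$, let $(\hat\Theta_i,P_i)$ be the learner's state when it forecasts from $y_i$. Set $E_i=\hat\Theta_i-H\Psi_{i+1}$ and $\varrho_i=\|E_i\|_{F,P_i}$. The forecast error is $E_iy_i$. Also, $\operatorname{tr}P_i\le\bar P:=d\varepsilon_{\rm reg}+D^2/(1-\gamma)$.

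Before projection, the next estimate differs from $H\Psi_{i+1}$ by $\gamma E_iP_iP_{i+1}^{-1}$. Since $P_{i+1}\succeq\gamma P_i$, this difference has $\|\cdot\|_{F,P_{i+1}}$-norm at most $\sqrt\gamma\varrho_i$. Projection cannot increase it, because $\mathcal S$ is convex and contains $H\Psi_{i+1}$. Therefore

$$\varrho_{i+1}\le\sqrt\gamma\,\varrho_i+\sqrt{\bar P}\,\|\Psi_{i+2}-\Psi_{i+1}\|,\qquad\varrho_0\le2M_0\sqrt{\bar P}.$$

Young's convolution inequality gives $\sum_i\varrho_i^2\le C(1-\gamma)^{-3}(1+\mathcal F_{t_0})$.

**Step 2: Error on the current regressor.** The system $y_i=\Psi_iy_{i-1}$ satisfies Assumptions 2.1 and 2.2 with the same $D$ and $M$. Apply Proposition 4.5 to it, with the parameters $(k,\tau,N)$ of that proposition set to $(1,1,N_0)$. This gives filters $a^{(i)}$ with

$$\sum_i\|(a^{(i)}(L)y)_i\|^2\le C(1+\mathcal F_{t_0}).$$

We have $y_i=(a^{(i)}(L)y)_i-\sum_{j=1}^{N_0}a_j^{(i)}y_{i-j}$ and $P_i\succeq\gamma^{N_0}\sum_{j=1}^{N_0}y_{i-j}y_{i-j}^\top$. By Cauchy–Schwarz,

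$$\|E_iy_i\|\le2M_0\|(a^{(i)}(L)y)_i\|+\gamma^{-N_0/2}\varrho_i.$$

The total squared error of this learner is thus at most $C\gamma^{-N_0}(1-\gamma)^{-3}(1+\mathcal F_{t_0})$.

**Step 3: Summing over learners.** Telescoping gives

$$\Phi_{t+2h|t+h}-\Phi_{t+h|t}=\sum_{l=1}^h\Phi_{t+2h|t+h+l}(\mathcal A_{t+h+l}-\mathcal A_{t+l})\Phi_{t+l-1|t}.$$

The norm of this matrix is at most $M^2\sum_{l,l'=1}^h\|\Delta\mathcal A_{t+l+l'}\|$. By Minkowski's inequality, $\sum_{t_0}\mathcal F_{t_0}\le M^4h^4\mathcal E_1$. Hence

$$\mathcal P_h:=\sum_{t=0}^{T-1-h}\|r_{t+h|t}-r_{t+h}\|^2\le\frac{C(h+h^4\mathcal E_1)}{\gamma^{N_0}(1-\gamma)^3}.$$

**Step 4: Control cost.** Let $W_t=\min\{W,T-t\}$. Every forecast has norm at most $M_0D$. The bracket in (16) therefore differs from $g_{t+1}$ by

$$\sum_{h=1}^{W_t-1}F^{h-1}Q(r_{t+h|t}-r_{t+h})$$

plus a vector of norm at most $Ce^{-W_t/\tau}$. Lemma 2.4 and Cauchy–Schwarz give

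$$\mathcal R\le C\Big(1+e^{-2W/\tau}T+\sum_{h=1}^{W-1}e^{-h/\tau}\mathcal P_h\Big).$$

Since $\sum_{h\ge1}h^4e^{-h/\tau}\le C$, the theorem follows. ∎

## Appendix E. Proofs of the Lower Bounds

Throughout, the $\sigma_i$ are independent uniform signs. A lower bound on the regret averaged over these signs also holds for at least one fixed choice of them.

### E.1 Proof of Theorem 5.1

Since $B\ne0$, the kernels of $B^\top Q$ and $B^\top X$ are proper subspaces. Choose a unit vector $\mathbf e$ outside both. Consider targets of the form $r_t=(\beta_0+\beta\sigma_t)\mathbf e$.

In the $t$-th summand of Lemma 2.4, the sign $\sigma_{t+1}$ enters only through $\sigma_{t+1}\beta\Sigma^{-1}B^\top Q\mathbf e$. When $t=T-1$, the matrix $X$ replaces $Q$. All other terms are independent of $\sigma_{t+1}$. Hence

$$\mathbb E\mathcal R\ge T\beta^2\min\big\{\|\Sigma^{-1}B^\top Q\mathbf e\|_\Sigma^2,\ \|\Sigma^{-1}B^\top X\mathbf e\|_\Sigma^2\big\}.$$

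For the first class, take

$$\theta=\delta\min\Big\{2^{-k-2},\frac{M-1}{M+1}\Big\},\qquad\beta_0=\frac D2,\qquad\beta=\frac{\theta D}2.$$

The target obeys (1) with $S_t=\frac{1+\theta\sigma_t}{1+\theta\sigma_{t-1}}I$. Products of these matrices telescope, so their norms are at most $(1+\theta)/(1-\theta)\le M$. Moreover, $\|S_t-I\|\le4\theta$, so $\|\Delta^kS_t\|\le2^{k+2}\theta\le\delta$.

For the second class, take $\beta_0=0$ and $\beta=D\delta$. Set $H=I$, $v=0$, $\xi_0=r_0=0$, and $w_t=r_t$ for $t\ge1$. ∎

### E.2 Proof of Proposition 5.2

For this plant, $X=I$, $\Sigma=2I$ and $F=K=0$. Lemma 2.4 becomes

$$\mathcal R=\frac12\sum_{t=0}^{T-1}\|2u_t-r_{t+1}\|^2.$$

**Part 1.** Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis, and let $r_0=\mathbf e_1$. Define

$$S_t\mathbf e_1=\mathbf e_1+\beta_t\mathbf e_2,\qquad S_t\mathbf e_j=2\mathbf e_{j+1}\ \ (2\le j\le n-2),\qquad S_t\mathbf e_{n-1}=\theta_t\mathbf e_n,\qquad S_t\mathbf e_n=0.$$

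Split time into $4^n$ epochs of length $4^n$, numbered from $0$. Let $\beta_t=2^{3-n}$ at the midpoint of each epoch, and $\beta_t=0$ otherwise. Fix a smooth function $\phi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[\frac14,\frac34]$. In epoch $i$, put $\theta_t=\sigma_i\phi(4^{-n}t-i)$.

The columns of $S_t$ are orthogonal, so $\|S_t\|\le2$. The pulse injected at a midpoint doubles at each step until it equals $\mathbf e_{n-1}$. It then becomes $\sigma_i\mathbf e_n$, and then vanishes. Thus $\|r_t\|\le\sqrt2$.

No observation before the appearance of $\sigma_i\mathbf e_n$ depends on $\sigma_i$. Each epoch therefore adds at least $\frac12$ to the expected regret. Each epoch adds $\mathcal O(4^{-n}+4^{n(1-2k)})=\mathcal O(4^{-n})$ to $\mathcal E_k$, with a constant depending only on $k$. Summing over the epochs proves the claim.

**Part 2.** Let $\omega=T^{-1/6}$ and $r_t=\exp(1+\sin\omega t)\in[1,e^2]$. Then

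$$S_t=\frac{r_t}{r_{t-1}}=\exp\big(2\sin(\omega/2)\cos(\omega t-\omega/2)\big).$$

All products of consecutive $S_t$ are at most $e^2$. We have $|\Delta^2S_t|=\mathcal O(\omega^3)$, so $\mathcal E_2=\mathcal O(1)$. We also have $|\Delta S_t|=\Theta(\omega^2|\sin\omega(t-1)|)$.

Let $\hat S_t$ be the estimate with which PLOT forecasts $r_t$ from $r_{t-1}$. By (16), $2u_{t-1}=\hat S_tr_{t-1}$ for $1\le t<T$. The scalar update places $\hat S_{t+1}$ between $\hat S_t$ and $S_t$. Hence

$$|S_{t+1}-S_t|\le|\hat S_{t+1}-S_{t+1}|+|\hat S_t-S_t|.$$

For every choice of the tuning parameters, it follows that

$$\mathcal R\ge\frac12\sum_{t=1}^{T-1}(\hat S_t-S_t)^2\ge\frac18\sum_{t=2}^{T-1}(\Delta S_t)^2=\Omega(T\omega^4)=\Omega(T^{1/3}).\qquad∎$$
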